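# A SHORT PROOF OF STRONG DILUTION FOR THE COS-SQUARE TRANSFORMATION

Claude

*Autonomous unpublished manuscript*

The cos-square transformation pairs linearly independent vectors with orthonormal components so as to maximize the sum of their squared inner products. A short, self-contained proof is given of the strong dilution theorem of Garthwaite, Critchley and Mubwandarikwa, which describes the effect of adding near-duplicates of one vector. The proof rests on one quadratic inequality and uses no eigenvalues. The components of the non-duplicated vectors, and the maximum itself, converge to their original values however the duplicates approach their target, provided linear independence is kept. The corresponding block of the transformation matrix converges under a further condition, which holds automatically for the straight-line perturbations of the original proof. An example shows that this last conclusion can fail if the approach is unrestricted.

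*AMS subject classification:* Primary 62H99.

*Keywords and phrases:* Cos-square transformation, dilution, orthogonal components, state discrimination.

## 1. Introduction

Let $X=(x_1,\ldots,x_m)$ be a real $n\times m$ matrix with linearly independent columns, and let $L$ be the space they span. The *cos-square transformation* chooses components $U=(u_1,\ldots,u_m)$ to maximize

$$\sum_{i=1}^m (x_i'u_i)^2 \tag{1}$$

under three conditions:

1. $U=XA$ for an $m\times m$ matrix $A$, called the transformation matrix;
2. $U'U=I_m$;
3. $x_i'u_i>0$ for every $i$.

The first two conditions say that the components form an orthonormal basis of $L$.

Garthwaite, Critchley and Mubwandarikwa (n.d.), hereafter GCM, consider adjoining vectors $x_{m+1},\ldots,x_{m+k}$ that tend to $x_m$. Their Theorem 3, the *strong dilution property*, states that three things are unchanged in the limit: the components $u_1,\ldots,u_{m-1}$, the maximum of (1), and the leading $(m-1)\times(m-1)$ block of $A$. Their appendix specifies the limit as

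$$x_{m+j}=x_m+\alpha\xi_j\quad (j=1,\ldots,k),\qquad \alpha\downarrow0, \tag{2}$$

where the $\xi_j$ are fixed and the $m+k$ vectors are linearly independent for $\alpha>0$. Their proof takes six propositions, which follow the eigenvalues and eigenvectors of a matrix as it becomes singular. It also calls on the uniqueness of the fixed point of an iterative algorithm. The property reappears in the published revision [Garthwaite et al. (2012)], whose proof I have not examined. Comparisons here are with GCM.

The proof below works directly with (1). There is a matrix $S$, with trace equal to the maximum of (1), such that $(x_i'v)^2\le v'Sv$ for every $i$ and $v$. A copy of $x_m$ satisfies the same inequality, so copying cannot raise the maximum. The case of equality identifies the components, compactness deals with near-copies, and one inner product gives the result for $A$. The matrix $S$ is well known in quantum detection theory, and the relevant work is credited in Section 2. No result from that theory or from GCM is assumed.

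Section 2 proves the inequality and applies it to exact copies. Section 3 states the dilution theorem, which is deduced in two paragraphs in Appendix A. Section 4 gives consequences and a counterexample, and is not needed for the proof.

## 2. The transformation

By compactness, (1) attains a maximum $\phi$ over the orthonormal bases of $L$. Fix a maximizing basis $u_1,\ldots,u_m$, with signs chosen so that $c_i=x_i'u_i\ge0$, and put

$$S=\sum_{i=1}^m c_i\,x_iu_i'.$$

Then $Su_i=c_ix_i$ and $\operatorname{trace}(S)=\sum_i c_i^2=\phi$.

**Theorem 1.** *Every $c_i$ is positive. For $i=1,\ldots,m$ and every $v\in\mathbb R^n$,*

$$(x_i'v)^2\le v'Sv, \tag{3}$$

*and equality implies that $u_j'v=0$ for all $j\ne i$.*

**Proof.** We use the fact that no rotation, interchange or reflection of the basis can increase (1).

Rotate $u_i$ and $u_j$ through an angle $\theta$ in their plane. The derivative of (1) at $\theta=0$ must vanish, so

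$$c_i\,x_i'u_j=c_j\,x_j'u_i. \tag{4}$$

Hence $S=\sum_{i,j}(c_i\,x_i'u_j)\,u_ju_i'$ is symmetric.

Suppose $c_i=0$. As $u_i$ is a non-zero vector in $L$, some $j$ has $x_j'u_i\neq0$, and then $c_j=0$ by (4). Interchanging $u_i$ and $u_j$ would increase (1), which is impossible. So every $c_i$ is positive.

For a unit vector $w\in L$, reflect each $u_i$ to $u_i-2(u_i'w)w$. This gives

$$\phi\ \ge\ \sum_{i=1}^m\{c_i-2(x_i'w)(u_i'w)\}^2\ \ge\ \phi-4\,w'Sw,$$

so $w'Sw\ge0$. As $S$ is symmetric and vanishes on $L^\perp$, it is positive semi-definite.

Now put $z=v-(x_i'v/c_i)u_i$. From $Su_i=c_ix_i$ and $u_i'Su_i=c_i^2$,

$$v'Sv-(x_i'v)^2=z'Sz\ge0.$$

If equality holds, then $0=Sz=\sum_j c_j(u_j'z)x_j$. Linear independence gives $u_j'z=0$ for every $j$, and $u_j'z=u_j'v$ when $j\ne i$. $\square$

We next allow exact copies of $x_m$. Write $y_i=x_i$ for $i<m$ and $y_i=x_m$ for all $i\ge m$.

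**Theorem 2.** *If $k\ge0$ and $v_1,\ldots,v_{m+k}$ are orthonormal vectors in $\mathbb R^n$, then*

$$\sum_{i=1}^{m+k}(y_i'v_i)^2\le\phi .$$

*Equality implies that $v_j=\pm u_j$ for $j=1,\ldots,m-1$.*

**Proof.** Extend the vectors to an orthonormal basis $v_1,\ldots,v_n$ of $\mathbb R^n$. By (3),

$$\sum_{i=1}^{m+k}(y_i'v_i)^2\le\sum_{i=1}^{n}(y_i'v_i)^2\le\sum_{i=1}^n v_i'Sv_i=\operatorname{trace}(S)=\phi .$$

Equality requires $(y_i'v_i)^2=v_i'Sv_i$ for every $i\le n$. For $j<m$, Theorem 1 then makes $u_j$ orthogonal to every basis vector other than $v_j$. Hence $v_j=\pm u_j$. $\square$

**Remarks on Theorems 1 and 2**

1. The transformation is well defined. By Theorem 1, our basis satisfies condition 3, so the maximum under conditions 1–3 is attained and equals $\phi$. By Theorem 2 with $k=0$, any other maximizer has the same first $m-1$ vectors up to sign. Since it spans $L$, it has the same last vector up to sign, and condition 3 fixes the signs.

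2. Up to scale, maximizing (1) is the problem of distinguishing linearly independent pure quantum states with least probability of error. There, (3) is the optimality condition of Holevo (1973) and Yuen, Kennedy and Lax (1975). Barnett and Croke (2009) derive it by a rank-one perturbation of a generalized measurement. The reflection above is the member of their family of perturbations that keeps a basis orthonormal. Positivity of the $c_i$ and uniqueness are in Lemma 1 of Mochon (2006), which builds on Kennedy (1973). Mochon's Theorem 5 contains the passage from positive definiteness to (3).

3. The closest precedent for Theorem 2, and for the compactness step in Appendix A, is Theorem 1 of Chitambar and Hsieh (2013), which characterizes optimal and asymptotically optimal measurements. The present note applies these ideas to dilution, by treating all the copies as a single outcome, and carries them out using only orthonormal bases. It also shows that the assertion about $A$ follows from the assertion about the components.

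## 3. The strong dilution property

Let $X^*=(x_1,\ldots,x_{m+k})$ have linearly independent columns. Denote its components by $u_1^*,\ldots,u_{m+k}^*$ and its transformation matrix by $A^*$. Let $A_{11}$ and $A_{11}^*$ be the leading $(m-1)\times(m-1)$ blocks of $A$ and $A^*$. For $i<m$, let $d_i>0$ be the distance from $x_i$ to the span of the other columns of $X^*$.

**Theorem 3.** *Keep $x_1,\ldots,x_m$ fixed, and let $x_{m+j}\to x_m$ for $j=1,\ldots,k$ in any manner that keeps $(X^*)'X^*$ positive-definite. Then*

*(i) $u_i^*\to u_i$ for $i=1,\ldots,m-1$;*

*(ii) $\sum_{i=1}^{m+k}(x_i'u_i^*)^2\to\sum_{i=1}^m(x_i'u_i)^2$.*

*If the limit is taken as in (2), or more generally if $d_1,\ldots,d_{m-1}$ stay bounded away from zero, then also*

*(iii) $A_{11}^*\to A_{11}$.*

This contains all three parts of the theorem of GCM in the setting (2) in which they prove it, and it frees (i) and (ii) from that setting. Their displayed statement says only that $x_{m+j}\to x_m$. If that is read as allowing every manner of approach, then (iii) is false, as Section 4.1 shows.

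## 4. Applications

### 4.1. Collinearity and the transformation matrix

GCM use the entries of $A$ to diagnose collinearities. When the columns of $X^*$ are centred and of unit length, $d_i^{-2}$ is the variance inflation factor of $x_i$. Thus (iii) holds whenever the inflation factors of the non-duplicated variables remain bounded.

To see that some restriction is needed in (iii), take $n=3$, $m=2$ and $k=1$. For small $t>0$ put

$$T=\begin{pmatrix}1&-t&2t\\-t&1&1\\2t&1&t^{-3}\end{pmatrix},\qquad
(w_1,w_2,w_3)=\begin{pmatrix}1&-t&3t\\-t&1&1+2t^2\\2t&1&t^2-1\end{pmatrix}.$$

The vectors $w_1,w_2,w_3$ are mutually orthogonal. As $t\to0$, the leading $2\times2$ block of $T$ tends to $I_2$ and its Schur complement tends to $+\infty$. So $T$ is positive-definite for small $t$, and block inversion gives $T^{-1}\to\operatorname{diag}(1,1,0)$. Define the linearly independent vectors

$$x_i=T^{-1}w_i\big/(w_i'T^{-1}w_i)^{1/2}\qquad(i=1,2,3).$$

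Then $x_1=(1,0,0)'$ and $x_2=(0,1,0)'$ do not depend on $t$, while $x_3\to x_2$. As $x_1$ and $x_2$ are already orthonormal, $A_{11}=1$.

By the Cauchy–Schwarz inequality, $(x_i'v)^2\le v'T^{-1}v$, with equality when $v$ is a multiple of $w_i$. Summing over an orthonormal basis bounds the criterion for $X^*$ by $\operatorname{trace}(T^{-1})$. The basis $w_i/\|w_i\|$ attains this bound and satisfies condition 3, so $u_i^*=w_i/\|w_i\|$. [The device of building a problem from its solution is used by Mochon (2006).]

Now multiply $u_1^*=\sum_i a_{i1}^*x_i$ on the left by $w_1'T$. Since $Tx_1=w_1$ and each $Tx_i$ is a multiple of $w_i$, we obtain

$$A_{11}^*=\frac{w_1'Tw_1}{\|w_1\|^3}=\frac{1+7t^2+4/t}{(1+5t^2)^{3/2}}\ \longrightarrow\ \infty .$$

Thus the first component converges while its coefficient on $x_1$ diverges.

### 4.2. Prior weights

For model averaging, GCM use the weights $p_i=(x_i'u_i)^2/\phi$. Define $p_i^*$ in the same way from $X^*$. Each set of weights sums to one, so (i) and (ii) give

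$$p_i^*\to p_i\quad(i<m),\qquad p_m^*+\cdots+p_{m+k}^*\to p_m .$$

In the limit, the near-copies share the weight of the vector they duplicate. This holds for every approach that keeps the columns of $X^*$ linearly independent.

## APPENDIX A: PROOF OF THEOREM 3

*Parts (i) and (ii).* Put $\phi^*=\sum_{i=1}^{m+k}(x_i'u_i^*)^2$. Extending $u_1,\ldots,u_m$ to an orthonormal basis of the column space of $X^*$ shows that $\phi^*\ge\phi$. Take any sequence of matrices $X^*$ along which $x_{m+j}\to x_m$ for $j=1,\ldots,k$. By compactness, it has a subsequence along which $u_i^*\to v_i$ for all $i$, with $v_1,\ldots,v_{m+k}$ orthonormal. Along this subsequence, Theorem 2 gives

$$\phi\le\lim\phi^*=\sum_{i=1}^{m+k}(y_i'v_i)^2\le\phi .$$

Hence $\phi^*\to\phi$ and $v_j=\pm u_j$ for $j<m$. The sign is positive, because $x_j'v_j=\lim x_j'u_j^*\ge0$ and $x_j'u_j>0$. Every sequence has a subsequence with these same limits, which proves (i) and (ii).

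*Part (iii).* Fix $i,j<m$. Let $r$ be the residual of $x_i$ after orthogonal projection on the span of the other columns of $X^*$, scaled to unit length. Then $r'x_i=d_i$ and $r'x_l=0$ for $l\ne i$. Taking the inner product of $r$ with $u_j^*=\sum_{l\le m+k}a_{lj}^*x_l$ and with $u_j=\sum_{l\le m}a_{lj}x_l$ gives

$$d_i\,|a_{ij}^*-a_{ij}|=|r'(u_j^*-u_j)|\le\|u_j^*-u_j\| .$$

So (iii) follows from (i) when the $d_i$ are bounded away from zero. Under (2), the columns other than $x_i$ span the same space as $\{x_l:l\le m,\ l\ne i\}\cup\{\xi_1,\ldots,\xi_k\}$. This space does not depend on $\alpha$, so each $d_i$ is a positive constant. $\square$

## REFERENCES

Barnett, S. M. and Croke, S. (2009). On the conditions for discrimination between quantum states with minimum error. *J. Phys. A* **42** 062001. arXiv:0810.1919.

Chitambar, E. and Hsieh, M.-H. (2013). A return to the optimal detection of quantum information. arXiv:1304.1555.

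Garthwaite, P. H., Critchley, F., Anaya-Izquierdo, K. and Mubwandarikwa, E. (2012). Orthogonalization of vectors with minimal adjustment. *Biometrika* **99** 787–798.

Garthwaite, P. H., Critchley, F. and Mubwandarikwa, E. (n.d.). Orthogonalization of vectors with minimal adjustment. Manuscript, The Open University.

Holevo, A. S. (1973). Statistical decision theory for quantum systems. *J. Multivariate Anal.* **3** 337–394.

Kennedy, R. S. (1973). On the optimum receiver for the M-ary linearly independent pure state problem. *MIT Research Laboratory of Electronics Quarterly Progress Report* **110** 142–146.

Mochon, C. (2006). Family of generalized "pretty good" measurements and the minimal-error pure-state discrimination problems for which they are optimal. *Phys. Rev. A* **73** 032328. arXiv:quant-ph/0506061.

Yuen, H. P., Kennedy, R. S. and Lax, M. (1975). Optimum testing of multiple hypotheses in quantum detection theory. *IEEE Trans. Inform. Theory* **21** 125–134.
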